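# On Exponential Separations Between Equivalent Classification and Ranking Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classification algorithm P-Classification and the ranking algorithm P-Norm Push have the same minimizers, up to an intercept, and this has been used to justify running one in place of the other. For $p=1$ they are AdaBoost and RankBoost. We show that the substitution can cost exponentially many iterations in either direction, when both algorithms use the steepest coordinate and an exact line search. For fixed $p\ge1$ and $0<\varepsilon<1/2$, we construct training sets with $n$ features valued in $\{-1,1\}$, polynomially many examples and a unique minimizer. On these sets the P-Norm Push attains training AUC at least $1-\varepsilon$ within $n$ iterations. P-Classification keeps its normalized ranking loss at least $1-\varepsilon$ for $2^{\Omega(n)}$ iterations, and its training AUC is at most $\varepsilon$ in all but $O(n^2)$ of them. A second family reverses the roles, with $O(n^2)$ iterations against $2^{\Omega(n/\log n)}$. For training sets of polynomial size, both exponents are optimal up to logarithmic factors.

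**Keywords:** bipartite ranking, classification, boosting, coordinate descent, area under the curve, lower bounds

## 1. Introduction

When two learning algorithms converge to the same solution, it is tempting to run whichever one is cheaper. Boosting algorithms are always stopped after finitely many iterations, however. The substitution is safe only if they approach their common solution at comparable speeds.

Rudin and Schapire (2009) found an equivalence between AdaBoost (Freund and Schapire, 1997) and RankBoost (Freund et al., 2003). Ertekin and Rudin (2011) extended it to P-Classification and the P-Norm Push (Rudin, 2009), and proposed the former as a fast way to solve the latter's problem. They noted that the theory does not say whether the equivalence is visible before convergence. In their experiments it was visible: the classifier needed about three times as many iterations as the ranker, and each iteration was much cheaper.

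We show that this observation cannot be turned into a guarantee, even with any polynomial loss. There is no such guarantee in the opposite direction either. The results are summarized below, for fixed $p\ge1$ and $\varepsilon$, with $n$ features valued in $\{-1,1\}$ and $n^{O(1)}$ examples. Both algorithms use the steepest coordinate and an exact line search, and the ranking loss is normalized to start at 1.

| | Loss $\le\varepsilon$ and AUC $\ge1-\varepsilon$ | Loss $\ge1-\varepsilon$ |
|---|---|---|
| Theorem 1 | P-Norm Push, after $n$ iterations | P-Classification, for $2^{\Omega(n)}$ iterations |
| Theorem 2 | P-Classification, after $O(n^2)$ iterations | P-Norm Push, for $2^{\Omega(n/\log n)}$ iterations |

In both cases the slow algorithm ranks the training set almost exactly backwards. Its AUC is at most $\varepsilon$ in all but $O(n^2)$ of the iterations in the last column. A finite minimizer exists in both cases, so the equivalence theorems apply, and this minimizer has AUC at least $1-\varepsilon$.

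The closest earlier work is that of Mukherjee et al. (2013). They proved that AdaBoost comes within $\varepsilon$ of the loss of any $\boldsymbol\lambda^*$ in $13\|\boldsymbol\lambda^*\|_1^6\varepsilon^{-5}$ iterations. They also gave an exponential lower bound, using a triangular system to force large coefficients and two complementary examples to force small steps. We borrow both devices and adapt their upper bound. Their lower bound concerns the loss of a single algorithm, whereas a separation also requires an equivalent algorithm to succeed on the same data. Hatano and Warmuth (2003) obtained a quadratic separation, on disjunctions and with adversarially chosen weak hypotheses, between AdaBoost and InfoBoost (Aslam, 2000). The step of the P-Norm Push is related to that of InfoBoost and to the domain-partitioning step of Schapire and Singer (1999). Telgarsky (2012) gave convergence rates whose constants depend on the training set. Kotlowski et al. (2011), Agarwal (2014) and Menon and Williamson (2016) relate the risks and minimizers of classification and ranking problems, while our subject is the iterates.

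Section 2 gives definitions, and Section 3 bounds the progress of the two algorithms. Section 4 describes the part common to both constructions. The separations are proved in Section 5, and Section 6 shows that they are close to the largest possible.

## 2. Definitions

A training set has $m$ examples $(x_i,y_i)$ with $y_i\in\{-1,1\}$, and contains both labels. The features are $h_1,\dots,h_n:\mathcal X\to\{-1,1\}$ and the intercept $h_0\equiv1$. We write $f=\sum_{j=0}^n\lambda_jh_j$. Examples have weights $w_i>0$, which equal 1 unless stated otherwise. For fixed $p\ge1$, the classification and ranking objectives are

$$L=\sum_{y_i=1}w_ie^{-f(x_i)}+\frac1p\sum_{y_i=-1}w_ie^{pf(x_i)},\qquad R=\sum_{y_{i'}=-1}w_{i'}\Big(\sum_{y_i=1}w_ie^{-(f(x_i)-f(x_{i'}))}\Big)^p.$$

**P-Classification** and the **P-Norm Push** are coordinate descent on $L$ and on $R$, respectively. Each starts at $\boldsymbol\lambda=0$, selects a coordinate whose partial derivative is largest in absolute value, and minimizes exactly along it. Using the absolute value amounts to the usual convention that negations of features are available. Ties may be broken arbitrarily.

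The *normalized ranking loss* is $r=(R/R(0))^{1/p}$. The AUC is the weighted fraction of positive-negative training pairs that are ordered correctly. The bound $\mathbb 1_{[z\le0]}\le e^{-z}$ and Jensen's inequality give
$$\mathrm{AUC}\ge1-r.\tag{1}$$
All of our AUC bounds hold however tied pairs are counted.

It is convenient to change coordinates. We describe an example by its label, its weight and the *set* of $j\ge1$ with $h_j(x)=1$. Put $\theta_j=2\lambda_j$ and $b=\lambda_0-\sum_{j\ge1}\lambda_j$. Then $f(x)=b+s$, where the *score* $s$ is the sum of $\theta_j$ over the example's set. Let $\phi=1$ for a positive example and $\phi=p$ for a negative one, and define

$$\text{margin}=ys,\qquad \text{load}=we^{-\phi ys},\qquad \text{slack}=-\frac{\ln(\text{load})}{\phi}=ys+\frac{\ln(1/w)}{\phi}.$$

None of these involves $b$. Let $A$ and $B$ be the total loads of the positives and of the negatives. Then
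$$R=A^pB,\qquad L=e^{-b}A+\tfrac1pe^{pb}B,\qquad \min_bL=\big(1+\tfrac1p\big)R^{1/(1+p)},\tag{2}$$
with the minimum attained at $b=\ln(A/B)/(1+p)$. This identity expresses the equivalence of Ertekin and Rudin (2011).

The *share* of an example is its load divided by $A$ or by $B$, according to its label. Let $A_j$ and $B_j$ be the parts of $A$ and $B$ due to examples that contain $j$. We define the *edges*
$$\gamma_j=\frac{A_j}A-\frac{B_j}B,\qquad\gamma=\max_j|\gamma_j|,\qquad \xi=\frac{\|\nabla_{\boldsymbol\lambda}L\|_\infty}{L}.$$
Since $\partial\ln R/\partial\theta_j=-p\gamma_j$, the P-Norm Push selects a feature with $|\gamma_j|=\gamma$.

Implied constants depend only on $p$ and $\varepsilon$, unless stated otherwise.

## 3. Progress of the Two Algorithms

In this section we assume that the line searches have finite solutions. This holds whenever $L$ has a unique minimizer, as it will in our constructions.

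**Lemma 1** *(One iteration.)*

*(a) A P-Norm Push iteration that selects $j$ lowers $\ln R$ by at least $\gamma^2$, and adds to $\theta_j$ the amount*
$$\frac1{1+p}\ln\frac{A_j(B-B_j)}{B_j(A-A_j)}.\tag{3}$$

*(b) A P-Classification iteration lowers $\ln L$ by at least $\xi^2/(2p^2)$. Its step has length at most $\xi L_{\rm old}/L_{\rm new}$.*

*(c) At every point $\gamma\le4\xi$. If $b$ is optimal, then also $\xi\le2\gamma$.*

**Proof** For (a), adding $\alpha$ to $\theta_j$ gives
$$\ln R=p\ln(A-A_j+A_je^{-\alpha})+\ln(B-B_j+B_je^{p\alpha}).$$
The derivative vanishes at (3) and equals $-p\gamma_j$ at zero. The second derivative is at most $(p+p^2)/4$. The decrease is therefore at least $2p\gamma^2/(1+p)\ge\gamma^2$.

For (b), let $\psi(\alpha)$ be $L/L_{\rm old}$ along the descent direction, and let $\alpha^*$ be its minimizer. Then $\psi(0)=1$ and $\psi'(0)=-\xi$. Since the features take values $\pm1$, we have $\psi\le\psi''\le p^2\psi$. Hence $\psi(\alpha^*)\le\psi''\le p^2$ on $[0,\alpha^*]$. It follows that $\xi/p^2\le\alpha^*\le\xi/\psi(\alpha^*)$, and that $\psi(\alpha^*)\le\psi(\xi/p^2)\le1-\xi^2/(2p^2)$.

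For (c), use primes for positive loads multiplied by $e^{-b}$ and negative loads multiplied by $e^{pb}$. Then
$$\frac{\partial L}{\partial\lambda_0}=B'-A',\qquad\frac{\partial L}{\partial\lambda_j}=2(B'_j-A'_j)-(B'-A').$$
Thus $|A'-B'|$ and $|A_j'-B_j'|$ are at most $\xi L$, and
$$|\gamma_j|\le\frac{|A'_j-B'_j|+|A'-B'|}{\max(A',B')}\le4\xi.$$
If $b$ is optimal, then $A'=B'\le L$ and $\partial L/\partial\lambda_j=-2A'\gamma_j$. ∎

The next lemma adapts the argument for Theorem 1 of Mukherjee et al. (2013) to general $p$.

**Lemma 2** *(P-Classification competes with short vectors.) Suppose $\|\boldsymbol\lambda^*\|_1\le N$ and $L(0)\le\Gamma L(\boldsymbol\lambda^*)$, where $N,\Gamma\ge1$. Then P-Classification attains $L\le2L(\boldsymbol\lambda^*)$ within $O(N^2)$ iterations, with a constant depending only on $p$ and $\Gamma$.*

**Proof** Consider the iterations $t$ that end with $L>2L(\boldsymbol\lambda^*)$. By Lemma 1(b), they satisfy $\sum_t\xi_t^2\le2p^2\ln\Gamma$, and their steps have length at most $\Gamma\xi_t$. Let $N_t$ be $N$ plus the total length of the earlier steps. This bounds the $\ell_1$ distance to $\boldsymbol\lambda^*$, so convexity gives $\xi_tN_t\ge1/2$. Therefore
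$$N_{t+1}\le N_t+\Gamma\xi_t\le N_t(1+2\Gamma\xi_t^2),$$
and $N_t\le N\Gamma^{4\Gamma p^2}$ throughout. Each $\xi_t$ is thus $\Omega(1/N)$, and the bound on $\sum_t\xi_t^2$ finishes the proof. ∎

## 4. A Common Construction

Both training sets rely on one recurrence. Throughout, terms $x_{j-1}$ and $x_{j-3}$, and the analogous features and sets, are omitted when their index is less than 1. Define $G_1=1$ and $G_j=G_{j-1}+G_{j-3}$. Since $G_j\ge2G_{j-3}$, we have $G_j\ge2^{j/3-1}$.

**Lemma 3** *(Growth.) If $D\ge0$ and $x_j\ge x_{j-1}+x_{j-3}-D$ for $2\le j\le q$, then $x_q\ge G_q(x_1-3D)$.*

**Proof** The inequality $x_j-D\ge G_j(x_1-3D)$ holds for $j\le3$. For $j\ge4$ it follows by induction from $x_j-D\ge(x_{j-1}-D)+(x_{j-3}-D)$. ∎

### 4.1 The Training Sets

Fix $\delta\le\min(\varepsilon/32,1/100)$ with $1/\delta$ a positive integer. An integer $C\ge8$ will be chosen later as a function of $p$ and $\varepsilon$. The implied constants in the estimates used to choose $C$ do not depend on it. The size parameter $\ell$ is a multiple of $1/\delta$ that is sufficiently large in terms of all other parameters.

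There are $k$ *bulk* features and $J$ *script* features, where $\ell\le k=O(\ell\ln\ell)$ and $J\le\delta k$. Each of these features has a *sign*, which is $+1$ for bulk features. We write $\tau_j$ for $\theta_j$ times the sign of $j$. Each also has a *driver*, an example with set $\{j\}$ whose label is the sign of $j$. An *opposer* of $j$ is an example of the other label that contains $j$. Every bulk or script feature will have an opposer. The examples are as follows.

1. **Anchors.** Two examples have the empty set: a negative of weight 1 and a positive of weight $\ell^{-4}$.

2. **Bulk drivers.** The bulk features are divided into *blocks* of equal size. In each block, a fraction $\delta$ of the drivers have weight $2/k$ and the others have weight $1/k$.

3. **Script drivers.** Number the script features $1,\dots,J$ and set their weights in reverse order. Let $H_j$ be the total weight of those bulk drivers, later script drivers and the negative anchor that have the label of driver $j$. Driver $j$ has weight $\pi_jH_j$, rounded up to a multiple of $\ell^{-4}$, where $\pi_j=(4-j/J)/k$.

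4. **Light examples.** There are $O(k)$ further examples, each of weight $\ell^{-4}$, $\ell^{-4}/2$ or $\ell^{-C}$. They include one negative *gate* for each block $V$, whose set contains $V$. A bulk feature occurs only in its driver and its gate. Any features outside the bulk and the script occur only in light examples.

We count the positive anchor as light too. The initial total weights satisfy
$$1\le A(0),B(0)\le(1+\delta)(1+4/k)^J+o(1)\le e^{6\delta}\le2.\tag{4}$$

All weights are multiples of $1/(2k\ell^C)$. Repeating examples therefore gives an unweighted training set of size at most $8k\ell^C$ with the same iterates, the same $r$ and the same AUC.

Call $\boldsymbol\theta$ *admissible* if $R\le2^{1+p}$. By (2) and (4), this includes every point with $R\le R(0)$ or $L\le L(0)$, and hence all iterates of both algorithms. The anchors give $A\ge\ell^{-4}$ and $B\ge1$. So at an admissible point
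$$A\le4,\qquad B\le2^{1+p}\ell^{4p},\qquad\text{every slack is at least }-5\ln\ell.\tag{5}$$

### 4.2 The P-Norm Push Follows the Script

Call an example *negligible* if its load is at most $\ell^{-4}$. An iterate of the P-Norm Push is *orderly* if the following two conditions hold.

- The features selected so far are distinct. They form an initial segment of the script, or the whole script followed by bulk features.
- All light examples and all drivers of selected features are negligible.

The starting point is orderly.

**Lemma 4** *(The next step.) Consider an orderly iterate at which the drivers of unselected bulk features have total weight at least $\delta$. The P-Norm Push selects the next script feature or, if the script is finished, an unselected bulk feature.*

*Let the opposers of the selected feature $j$ have exponent $\phi$, total load $Q$ and least slack $\sigma$. Put $\beta=1-\phi/(1+p)$. After the step,*
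$$\tau_j=(1-\beta)\sigma+O(\ln\ell),\qquad\sigma_{\rm new}=\beta\sigma+O(\ln\ell),\tag{6}$$
$$\ln(kQ_{\rm new})=\beta\ln(kQ)+O(1).\tag{7}$$
*The new iterate is orderly if $\tau_j$ and $\sigma_{\rm new}$ are at least $4\ln\ell$.*

Note that $\beta$ and $1-\beta$ are both at least $1/(1+p)$.

**Proof** The light examples and the drivers of selected features have total load $O(k\ell^{-4})=o(k^{-2})$. Since $A\ge\delta$ and $B\ge1$, ignoring these examples and the rounding changes each edge by $o(k^{-2})$. Only unselected script and bulk features then have nonzero edges.

Suppose $j$ is next in the script. Its absolute edge is $\pi_j/(1+\pi_j)$. A later script feature $i$ has absolute edge at most $\pi_i/(1+\pi_i)$, and a bulk feature has edge at most $2/k$. Both are smaller by $\Omega(k^{-2})$, so $j$ is selected. If the script is finished, every unselected bulk feature has edge at least $1/(2k)$, so one of them is selected.

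In (3), the quantities $A-A_j$ and $B-B_j$ are $\Theta(1)$. Of $A_j$ and $B_j$, the one containing the driver is $\Theta(1/k)$ and the other is $Q$. Hence
$$\tau_j=-\frac{\ln(kQ)}{1+p}+O(1).$$
Now (7) follows from $Q_{\rm new}=Qe^{\phi\tau_j}$. Likewise (6) follows from $\ln Q=-\phi\sigma+O(\ln\ell)$ and $\sigma_{\rm new}=\sigma-\tau_j$.

Finally, a step with $\tau_j>0$ raises only the loads of opposers, and an example with slack at least $4\ln\ell$ is negligible. ∎

### 4.3 Blocked Iterates Rank Backwards

Call $\boldsymbol\theta$ *blocked* if the average of $\theta_v$ over each block is at most $\delta/2$. When the edges are small, the drivers in a block have nearly equal loads. The few heavier drivers then use up the block's whole allowance, and the coefficients of all the others must be negative.

**Lemma 5** *(Consequences of being blocked.) Every blocked point has $r\ge1-\varepsilon$. If the iterates $0,\dots,T$ of either algorithm are blocked, then all but $O(k^2)$ of them have $\mathrm{AUC}\le\varepsilon$.*

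**Proof** At a blocked point, the geometric mean of the driver loads in each block is at least
$$2^\delta e^{-\delta/2}/k\ge(1+\delta/6)/k.\tag{8}$$
Thus $A\ge1$ and $R\ge1$. By (4), $r\ge e^{-12\delta}\ge1-\varepsilon$.

Suppose that the point is also admissible and that $\gamma\le\delta/(50k)$. Features in one block have the same $B_j$, so the loads of their drivers differ by at most $2A\gamma\le8\gamma<\delta/(6k)$. By (8), all these loads exceed $1/k$. Every bulk driver of weight $1/k$ therefore has a negative score, and lies strictly below the negative anchor. These drivers have total weight $1-\delta$, so
$$\mathrm{AUC}\le1-(1-\delta)e^{-12\delta}\le13\delta\le\varepsilon.$$

Since $R\ge1$ at iterate $T$, (2) and (4) show that the logarithm of the algorithm's objective has fallen by only $O(1)$. Lemma 1 then bounds the sum of $\gamma^2$ over the iterates before $T$ by $O(1)$. Hence only $O(k^2)$ iterates have $\gamma>\delta/(50k)$. ∎

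## 5. Separations

We begin with the direction that concerns the use of a classifier as a fast ranker.

**Theorem 1** *(P-Classification can be exponentially slower than the P-Norm Push.) Fix $p\ge1$ and $0<\varepsilon<1/2$. For infinitely many $n$, there is a training set with $n$ features valued in $\{-1,1\}$ and $n^{O(1)}$ examples, on which $L$ has a unique minimizer and the following hold for some $T=2^{\Omega(n)}$.*

*(a) The P-Norm Push has $r\le\varepsilon$ and $\mathrm{AUC}\ge1-\varepsilon$ from iteration $n$ onward.*

*(b) P-Classification has $r\ge1-\varepsilon$ at every iteration $t\le T$, and $\mathrm{AUC}\le\varepsilon$ at all but $O(n^2)$ of them.*

*The bound on $r$ in (b) holds for every method that starts at zero, changes one coordinate of $\boldsymbol\lambda$ per iteration, and keeps $L\le L(0)$.*

The proof has four steps. We construct the training set and check that the minimizer is unique. We then show that the ranker takes geometrically growing steps and passes the resulting slack down a chain to the gates. Last, we show that the classifier's steps are too short to do this.

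**Proof** *Step 1: the training set.* The script is $u_1,\dots,u_P,z_\ell,z_{\ell-1},\dots,z_1$, where $u_j$ and $z_j$ have sign $(-1)^j$. The even number $P=O(\ell)$ is chosen in Step 3. Blocks have size $\ell$, and $k$ is the least multiple of $\ell$ with $k\ge J/\delta$. Thus $n=J+k=\Theta(\ell)$. We add the following light examples, all of weight $\ell^{-C}$.

| Example | Label | Set |
|---|---|---|
| cap of $u_j$ | $(-1)^{j+1}$ | $u_j$, and every $u_i$ with $i<j$ and sign $(-1)^{j+1}$ |
| cap of $z_j$ | $(-1)^{j+1}$ | $z_j$, and every $u_i$ with sign $(-1)^{j+1}$ |
| link $j$, for $2\le j\le\ell$ | $(-1)^j$ | $\{z_j,z_{j-1},z_{j-3}\}$ |
| gate of $V$ | $-1$ | $\{z_1\}\cup V$ |

*Step 2: the minimizer.* Suppose $y_if(x_i)\ge0$ for all $i$. The anchors force $b=0$, and the drivers force all $\tau_j\ge0$. The caps then force $\tau_{u_1},\dots,\tau_{u_P}$ to vanish in turn, and after them every $\tau_{z_j}$. The gates force the bulk coefficients to vanish. Hence $\boldsymbol\lambda=0$. It follows that $L$ is coercive and strictly convex, so it has a unique minimizer.

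*Step 3: the P-Norm Push.* Put $\kappa=1/(2+2p)$. By (6), we can choose $C$ so that every step of Lemma 4 with $\sigma\ge(C/p)\ln\ell$ satisfies
$$\min(\tau_j,\sigma_{\rm new})\ge\kappa\sigma\ge4\ln\ell.\tag{9}$$
Such a step keeps the iterate orderly.

The only opposer of $u_j$ is its cap. When $u_j$ is selected, the slack of this cap is at least $(C/p)\ln\ell$ plus the sum of $\tau_{u_i}$ over earlier features of the other sign. So (9) applies. Let $E_j$ be the smaller of the two sums of $\tau_{u_i}$, over odd and over even $i\le j$. Then $E_2\ge1$ and $E_{j+2}\ge(1+\kappa)E_j$. We choose $P=O(\ell)$ with $(1+\kappa)^{P/2-1}\ge\ell\kappa^{-2\ell}$, so that $E_P\ge\ell\kappa^{-2\ell}$.

The cap of every $z_j$ now has slack at least $E_P$. The opposers of $z_j$ are its cap and links $j+1$ and $j+3$, where these exist. We claim that when $z_j$ is selected, all caps of the $z$ features and all links above $j$ have slack at least $\kappa^{\ell-j}E_P$. This holds for $j=\ell$. By (9), the step on $z_j$ leaves these slacks at least $\kappa^{\ell-j+1}E_P$. It also adds at least this amount to the slack of link $j$, or of the gates if $j=1$. The claim follows by induction.

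When the script ends, every gate has slack at least $\ell\kappa^{-\ell}$. A gate opposes only $\ell$ bulk features, and each step on one of them leaves at least a fraction $\kappa$ of its slack. Thus (9) continues to apply until the drivers of unselected bulk features have total weight below $\delta$. This takes at most $n$ iterations in all. At that point $A\le\delta+o(1)$ and $B\le1+o(1)$, so $r\le2\delta$. Since $R$ never increases, (a) follows from (1).

*Step 4: P-Classification.* Consider any method as in the last sentence of the theorem. Since $L\le L(0)\le4$, the anchors give $|b|\le5\ln\ell$. Changing any one $\lambda_j$ by $\alpha$ changes $b$ by $\pm\alpha$. Hence an iteration changes $\boldsymbol\theta$ by at most $20\ln\ell$, and
$$|\tau_{z_\ell}|\le G_\ell\qquad\text{for all }t\le T:=\lfloor G_\ell/(20\ln\ell)\rfloor.$$

By (5), every link and gate has margin at least $-D$, where $D=(C+5)\ln\ell$. That is,
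$$\tau_{z_j}\ge\tau_{z_{j-1}}+\tau_{z_{j-3}}-D\quad(2\le j\le\ell),\qquad\sum_{v\in V}\theta_v\le\tau_{z_1}+D.$$
Lemma 3 gives $\tau_{z_1}\le3D+1$. Each block sum is therefore at most $4D+1\le\delta\ell/2$. All iterates up to $T=2^{\Omega(n)}$ are blocked, and Lemma 5 completes the proof. ∎

In particular, refitting the intercept after every iteration does not rescue the classifier. By (2), the ranker in effect optimizes a coefficient and the intercept *jointly*, and this is what permits its long steps.

One might conclude that the ranker is always the safer choice. The backwards direction shows that it is not.

**Theorem 2** *(The P-Norm Push can be exponentially slower than P-Classification.) Fix $p\ge1$ and $0<\varepsilon<1/2$. For infinitely many $n$, there is a training set with $n$ features valued in $\{-1,1\}$ and $n^{O(1)}$ examples, on which $L$ has a unique minimizer and the following hold for some $T=2^{\Omega(n/\log n)}$.*

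*(a) P-Classification has $r\le\varepsilon$ and $\mathrm{AUC}\ge1-\varepsilon$ from iteration $O(n^2)$ onward.*

*(b) The P-Norm Push has $r\ge1-\varepsilon$ at every iteration $t\le T$, and $\mathrm{AUC}\le\varepsilon$ at all but $O(n^2)$ of them.*

Here the gates start with enough slack for a short, good solution (Steps 1 and 2). The script makes the ranker spend this slack on a chain of exponentially growing coefficients (Step 3). A few long steps could undo the chain, so we must prevent the ranker from selecting its top level again. A separate group of features keeps the largest edge from becoming too small (Step 4), while the edges at the top level stay smaller (Step 5). The gates therefore remain closed (Step 6).

**Proof** *Step 1: the training set.* Put $\Lambda=C\ln\ell$. Fix $0<\eta\le1/8$ with $11p\eta\ln(1/\delta)/\delta\le1/2$. The constant $C$ will be large in terms of $p$, $\delta$ and $\eta$. The block size $a$ is the least multiple of $1/\delta$ with $a\ge10\eta\Lambda/\delta$, so $a\le11\eta\Lambda/\delta$.

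The script consists of *levels* $1,\dots,\ell$, in this order. Features of level $j$ have sign $(-1)^{j+1}$. Let $\beta_j$ be the corresponding value of $\beta$ in Lemma 4, and let $k_j$ be the least integer with $\rho_j:=\beta_j^{k_j}\le\eta/j^2$. Then $\rho_j\ge\eta/((1+p)j^2)$ and $k_j=O(\ln\ell)$.

For $j<\ell$, level $j$ is a set $W_j$ of $k_j$ features. Level $\ell$ consists of $\ell$ disjoint sets $W_\ell^1,\dots,W_\ell^\ell$ of $k_\ell$ features each, listed one set after another. We call these the *top* features. Take $k$ to be the least multiple of $a$ with $k\ge J/\delta$.

There are also features $c_0,\dots,c_q$, where $q=\lfloor\ell/10\rfloor$. Put $S_0=\{c_0\}$ and $S_j=\{c_0\}\cup\{c_j,c_{j-1},c_{j-3}\}$ for $1\le j\le q$. We add the following light examples.

| Example | Label | Set | Weight |
|---|---|---|---|
| gate of $V$ | $-1$ | $W_1\cup V$ | $\ell^{-C}$ |
| link $j$, for $2\le j<\ell$ | $(-1)^j$ | $W_j\cup W_{j-1}\cup W_{j-3}$ | $\ell^{-4}$ |
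| top link $i$, for $1\le i\le\ell$ | $(-1)^\ell$ | $W_\ell^i\cup W_{\ell-1}\cup W_{\ell-3}$ | $\ell^{-4}$ |
| pair $j$, for $0\le j\le q$ | one of each | $S_j$ | $\ell^{-4}$ each |

As the only exception, the negative member of pair 1 has weight $\ell^{-4}/2$. We have $\ell\le n=O(\ell\ln\ell)$, so $\ell=\Omega(n/\log n)$.

Suppose $y_if(x_i)\ge0$ for all $i$. As before, $b=0$ and all $\tau_j\ge0$. The gates force the coefficients of the bulk and of level 1 to vanish, and the links do the same for each later level. The pairs force every $S_j$ to have score zero, so $\theta_{c_0},\dots,\theta_{c_q}$ vanish in turn. Hence $L$ has a unique minimizer.

*Step 2: P-Classification.* Let $\boldsymbol\theta^*$ equal $\ln(1/\delta)$ on the bulk features and zero elsewhere. Each gate has load $\exp(-\Lambda+pa\ln(1/\delta))\le e^{-\Lambda/2}\le\ell^{-4}$. By (4),
$$\delta\le A(\boldsymbol\theta^*)\le7\delta,\qquad1\le B(\boldsymbol\theta^*)\le B(0)+o(1),$$
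so $r(\boldsymbol\theta^*)\le8\delta$. With the optimal intercept we obtain a vector $\boldsymbol\lambda^*$ with $\|\boldsymbol\lambda^*\|_1=O(n)$ and $L(0)/L(\boldsymbol\lambda^*)=O(1)$.

By Lemma 2, $L\le2L(\boldsymbol\lambda^*)$ from iteration $O(n^2)$ onward. By (2), these iterates have $r\le2^{1+1/p}r(\boldsymbol\theta^*)\le32\delta\le\varepsilon$. With (1), this proves (a).

*Step 3: the script.* Let $X_j$ be the sum of $\tau$ over $W_j$. For $j=\ell$ we use any one of the sets $W_\ell^i$. Put $Y_1=\Lambda/p$ and $Y_j=X_{j-1}+X_{j-3}$ for $j\ge2$.

The opposers of level 1 are the gates, whose slacks are equal during the script. Every later script feature has the link of its own set as its only opposer. So when the ranker starts a set at level $j$, the opposers have slack $Y_j+O(\ln\ell)$. By (6), after $i$ steps on this set their slack is $\beta_j^iY_j+O(\ln\ell)$, because the errors sum geometrically. Consequently
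$$X_j=(1-\rho_j)Y_j+O(\ln\ell),$$
and each step and each resulting slack is at least $\rho_jY_j/(1+p)-O(\ln\ell)$.

Suppose $Y_j\ge G_j\Lambda/(2p)$. Since $\inf_jG_j/j^2>0$, one choice of $C$, valid for all $j$, ensures two things:

- Each of these steps and slacks is at least $\max(4,G_j/j^2)\ln\ell$, so the iterates remain orderly.
- $X_j\ge(1-2\eta/j^2)Y_j$.

Induction on $j$ now gives
$$X_j\ge\frac{G_j\Lambda}p\prod_{i\le j}\Big(1-\frac{2\eta}{i^2}\Big)\ge(1-4\eta)\frac{G_j\Lambda}p.\tag{10}$$
Because $\eta\le1/8$, this also supplies the supposition on $Y_{j+1}$. Thus the ranker follows the whole script, and (10) holds when it ends.

We record two further facts about the end of the script. First, the driver of each top feature has load at most $\exp(-G_\ell/\ell^2)$. Second, the top links have equal loads just before level $\ell$ begins, and each then undergoes (7) exactly $k_\ell$ times. Their final loads are therefore within a factor $O(1)$ of one another. Both facts persist until a top feature is selected again, since the top links differ only in their top features.

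*Step 4: the largest edge stays above $2/G_\ell$.* Let $s_j$ be the score of $S_j$. Applying (5) to both members of pair $j$ gives $|s_j|\le10\ln\ell$ at every iterate. Hence every step on a feature $c_j$ changes $\theta_{c_j}$ by at most $20\ln\ell$. Also, both members of each pair have share at least $\ell^{-O(1)}$.

Let $\Delta_j$ be the positive share minus the negative share in pair $j$, with $\Delta_j=0$ for $j>q$. Then
$$\gamma_{c_j}=\Delta_j+\Delta_{j+1}+\Delta_{j+3}\quad(j\ge1),\qquad\gamma_{c_0}=\sum_{j=0}^q\Delta_j.$$
Back substitution gives $|\Delta_j|\le2^{q-j+1}\gamma$ for $j\ge1$, and $|\Delta_0|\le2^{q+2}\gamma$.

Suppose $\gamma\le2/G_\ell\le2^{2-\ell/3}$. Then every $\Delta_j$ is exponentially small in $\ell$, so the ratio of the two shares in each pair is $1+o(1)$, uniformly in $j$. This ratio equals $e^{-(1+p)s_j}B/A$, with an extra factor 2 for $j=1$. Therefore
$$s_1-s_0=\frac{\ln2}{1+p}+o(1),\qquad s_j-s_0=o(1)\quad(2\le j\le q).$$
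The numbers $x_j=(-1)^{j+1}\theta_{c_j}$, for $1\le j\le q$, satisfy $x_j-x_{j-1}-x_{j-3}=(-1)^{j+1}(s_j-s_0)$. Lemma 3 gives $x_q=\Omega(G_q)$, and reaching this value takes $\Omega(G_q/\ln\ell)$ iterations. So there is $T=2^{\Omega(\ell)}$ such that
$$\gamma>2/G_\ell\qquad\text{at every iterate }t\le T.\tag{11}$$

*Step 5: no top feature is selected again before $T$.* Consider an iterate $t$ with $J\le t\le T$, and assume that no top feature has yet been selected twice. Let $F_1$ be the total share of the gates, $F_j$ the share of link $j$ for $2\le j<\ell$, and $F_\ell$ the total share of the top links. Put $F_j=0$ for $j>\ell$.

For a feature of level $j<\ell$, the edge times the sign equals its driver's share plus $F_{j+1}+F_{j+3}-F_j$. Hence
$$F_j\ge F_{j+1}+F_{j+3}-\gamma.$$
Lemma 3, applied to the reversed sequence, gives $1\ge F_1\ge G_\ell(F_\ell-3\gamma)$. Thus $F_\ell\le3\gamma+1/G_\ell$.

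A top feature occurs only in its driver and in one top link. By the two facts recorded in Step 3, its absolute edge is at most
$$\ell^4\exp(-G_\ell/\ell^2)+O(F_\ell/\ell)\le\frac\gamma2+\frac1{G_\ell}<\gamma,$$
where the last inequality is (11). So no top feature is selected. By induction, the top coefficients remain fixed through iterate $T$.

*Step 6: the iterates are blocked.* During the script the bulk coefficients are zero. At a later iterate $t\le T$, (5) applied to the links gives
$$X_j\le X_{j-1}+X_{j-3}+9\ln\ell\qquad(2\le j\le\ell).$$
Lemma 3, applied to $-X_j$, yields $X_\ell\le G_\ell(X_1+27\ln\ell)$. By Step 5, $X_\ell$ still satisfies (10). Hence $X_1\ge(1-4\eta)\Lambda/p-27\ln\ell$.

The gate of $V$ has slack $\Lambda/p-X_1-\sum_{v\in V}\theta_v$, which is at least $-5\ln\ell$. Taking $C\ge32/\eta$, we obtain
$$\sum_{v\in V}\theta_v\le4\eta\Lambda+32\ln\ell\le5\eta\Lambda\le\delta a/2.$$
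All iterates up to $T$ are therefore blocked, and Lemma 5 proves (b). ∎

For $p=1$, Theorem 2 shows that RankBoost with exact line search has no convergence bound that is polynomial in the size of the training set, the accuracy and the norm of a reference vector. Such a bound does hold for AdaBoost (Mukherjee et al., 2013), so convergence guarantees do not transfer across the equivalence.

## 6. Limits of the Separations

The following bound shows that neither exponent can be improved by more than logarithmic factors on training sets of polynomial size. Its proof is an error bound in the style of Hoffman (1952). Telgarsky (2012) uses related polyhedral bounds for boosting.

**Theorem 3** *(Both algorithms are at most singly exponential.) Fix $p\ge1$ and $0<\varepsilon<1/2$. Consider a training set with $m$ examples and $n$ features valued in $\{-1,1\}$, on which the line searches have finite solutions. Each algorithm produces an iterate with $r\le\inf r+\varepsilon$ within $O\big(((n+3)!)^2\ln m\big)$ iterations.*

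**Proof** Let $M_{ij}=y_ih_j(x_i)$ and $d_i=e^{-\phi_i(\mathbf M\boldsymbol\lambda)_i}$, and put $\mathbf g=\mathbf M^\top\mathbf d=-\nabla L$. Fix a closed orthant containing $\mathbf g$. The pairs $(\mathbf d',\mathbf g')$ with $\mathbf d'\ge0$, $\mathbf M^\top\mathbf d'=\mathbf g'$ and $\mathbf g'$ in this orthant form a pointed cone. By Cramer's rule, each extreme ray is generated by an integer vector with at most $n+2$ nonzero entries, each of size at most $(n+1)!$.

Decompose $(\mathbf d,\mathbf g)$ along these rays, and let $(\mathbf d^*,0)$ be the sum of the terms with $\mathbf g'=0$. Every other term has $\|\mathbf d'\|_1\le(n+2)!\,\|\mathbf g'\|_1$, and the norms $\|\mathbf g'\|_1$ add up to $\|\mathbf g\|_1$. Therefore
$$0\le\mathbf d^*\le\mathbf d,\qquad\mathbf M^\top\mathbf d^*=0,\qquad\|\mathbf d-\mathbf d^*\|_1\le(n+3)!\,\xi L.$$
For any $\boldsymbol\lambda'$, put $\mathbf v=\mathbf M(\boldsymbol\lambda'-\boldsymbol\lambda)$. Since $e^{-z}\ge1-z$ and $\mathbf d^*\cdot\mathbf v=0$,
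$$L(\boldsymbol\lambda')\ge\sum_i\frac{d_i^*}{\phi_i}e^{-\phi_iv_i}\ge\sum_i\frac{d_i^*}{\phi_i}\ge L(\boldsymbol\lambda)\big(1-(n+3)!\,\xi\big).$$

Suppose $r>\inf r+\varepsilon$. Since $\inf r\le1$, (2) gives $\inf L\le(1+\varepsilon)^{-p/(1+p)}L$, whatever the intercept. Hence $\xi=\Omega(1/(n+3)!)$. Applying this at the optimal intercept and using Lemma 1(c), we also get $\gamma=\Omega(1/(n+3)!)$.

While $r>\varepsilon$, the total decrease of $\ln R$ is at most $p\ln(1/\varepsilon)$, and by (2) that of $\ln L$ is at most $\ln(m/\varepsilon)$. Parts (a) and (b) of Lemma 1 now bound the number of iterations. ∎

## 7. Conclusion

The equivalence between P-Classification and the P-Norm Push holds for their minimizers but does not extend to their running times. Either algorithm can rank almost perfectly after polynomially many iterations, while the other ranks almost backwards for nearly all of an exponentially long run. A small gradient gives no warning of this, since by the proof of Lemma 5 it is the blocked iterates with small edges that are certain to rank badly.

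These are worst-case results about training performance in exact arithmetic, and they are consistent with the good behavior observed on benchmark data. The logarithmic gaps between Theorems 1 and 2 and Theorem 3 remain open. So does the question of whether the $O(n^2)$ exceptional iterations can be removed from the AUC statements. Both constructions depend on the long steps of the ranker's exact line search, and it would be useful to know how closely the two algorithms track each other when their steps are bounded.
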